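# Reinforcement Learning for POMDPs without Comparison Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Perkins's MCESP algorithm learns reactive policies for partially observable Markov decision processes. It changes its policy when an action value estimate wins by more than a threshold, and then restarts all of its learning rates. We ask whether the threshold is needed. We give a necessary and sufficient condition on the learning rates for MCESP with no threshold to converge, in every POMDP, to an exactly locally optimal policy. For rates $b/i^p$, the condition is $p=1$ and $b<1/2$. If $p<1$ or $b>1/2$, the algorithm can spend nearly all of its time at a worst policy, and a small positive threshold can take very long to correct this. The effect is governed by the exponents of Brownian pursuit. For example, with simple averaging on a Bernoulli bandit, the algorithm tolerates four equally good actions but not five.

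## Introduction

An agent that cannot observe its state may still learn a useful mapping from observations to actions. Standard action-value methods are unreliable for this purpose, because their policies can oscillate indefinitely (Gordon 1996). Perkins (2001; 2002) introduced a definition of action value for partially observable Markov decision processes (POMDPs) under which the greedy policies are exactly the locally optimal ones. His algorithm, Monte-Carlo Exploring Starts for POMDPs (MCESP), estimates these values and restarts its learning rates whenever the policy changes.

The convergence guarantees for MCESP rely on comparison thresholds. One version takes its thresholds from the PALO algorithm (Greiner 1996) and has been extended to multiagent problems (Ceren, Doshi, & Banerjee 2016). Another, MCESP-CE, uses a constant threshold $\epsilon$. Perkins (2002) states that it converges to an $\epsilon$-locally optimal policy for all Robbins-Monro learning rates. Work on ordinary Monte Carlo Exploring Starts includes convergence theorems (Wang *et al.* 2022) and counterexamples (Oliviers & Vinnicombe 2026), but that algorithm uses the standard action values and has no restarts.

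We study the plainest version of MCESP, which has no threshold and is always greedy. The difficulty lies in ties. Ties arise whenever an action is irrelevant or an observation is unreachable, and in Perkins's own gridworld 118 of the 256 policies have the same value. Switching between tied actions looks harmless. However, each switch restarts the learning rates at *every* observation, so irrelevant decisions can prevent important ones from being learned.

Whether this happens depends sharply on the learning rates. For the rates $b/i^p$ used in Perkins's experiments, we prove the following.

| Learning rates | Behavior with no threshold |
|---|---|
| $p=1,\ b<1/2$ | Always converges to a locally optimal policy |
| $p=1,\ b=1/2$ | May switch forever, but is locally optimal on a fraction of trials tending to one |
| $p<1$ or $b>1/2$ | Can hold a worst policy with probability 0.99 on every late trial |

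Thus the threshold can be dropped precisely in the range usually avoided in stochastic approximation, where errors decay like $i^{-b}$ rather than $i^{-1/2}$ (Chung 1954). Thirteen of the sixteen schedules Perkins tried fall in the last row. For the one that performed best, we exhibit a fixed problem on which MCESP-CE is still likely to hold a worst policy after $\exp(\epsilon^{-4/3})$ trials.

Our convergence criterion resembles the square-summability condition for one bin to take a permanent lead in urn models with feedback (Khanin & Khanin 2001; Oliveira 2008). We also borrow the use of improvement paths of positive probability from learning in games (Young 1993), and we rely on known results about Brownian pursuit (Bramson & Griffeath 1991; Ratzkin & Treibergs 2009).

## Problem Formulation

We use the setting of Perkins (2002). There is a finite set $O$ of nonterminal observations, each with a finite action set $A(o)$. Let $N$ be the number of observation-action pairs. Episodes end with probability one. A policy $\pi$ assigns an action to each observation, and $V^\pi$ is its expected discounted return. The policy $\pi\leftarrow(o,a)$ takes action $a$ at $o$ and agrees with $\pi$ elsewhere. A policy is *locally optimal* if no such change increases its value.

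A *sample* for $(o,a)$ under $\pi$ is obtained by running one episode of $\pi\leftarrow(o,a)$ and adding the discounted rewards $\gamma^t r_t$ from the first occurrence of $o$ onward. It is zero if $o$ never occurs. Its mean is the action value $q^\pi_{o,a}$. The distribution of the sample does not depend on $\pi(o)$. The rewards before the first occurrence of $o$ do not depend on the action at $o$, so

$$V^{\pi\leftarrow(o,a)}-V^\pi=q^\pi_{o,a}-q^\pi_{o,\pi(o)} .$$

We call $(o,\pi(o))$ *on-policy*, and call an off-policy pair *tied* if this difference is zero.

All samples and initial estimates are assumed to lie in a bounded interval. With no threshold the algorithm is unaffected by rescaling, so in the general proofs we take the interval to have length one. We fix $d\in(0,1]$ such that any two distinct numbers among all the $q^\pi_{o,a}$ differ by at least $d$.

## The MCESP Algorithm

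Figure 1 shows MCESP with uniformly random exploration and a constant threshold. We write MCESP-0 for the case $\epsilon=0$.

> Start with a table $Q$, a greedy policy $\pi$, and all counts $c_{o,a}=0$. On each trial:
>
> 1. Choose $(o,a)$ uniformly and draw a sample $X$ for it under $\pi$.
> 2. With $\alpha=\alpha_{c_{o,a}}$, set $Q_{o,a}\leftarrow(1-\alpha)Q_{o,a}+\alpha X$. Increment $c_{o,a}$.
> 3. If $\max_{a'}Q_{o,a'}>Q_{o,\pi(o)}+\epsilon$, set $\pi(o)$ to any maximizer and set all counts to zero.

Figure 1: MCESP with threshold $\epsilon$.

A *schedule* is a nonincreasing sequence $\alpha_0,\alpha_1,\ldots$ in $(0,1]$ with $\alpha_1<1$, $\sum\alpha_i=\infty$ and $\sum\alpha_i^2<\infty$. The *power schedules* are $\alpha_i=b(i+1)^{-p}$, with $0<b\le1$ and $1/2<p\le1$. Simple averaging is $b=p=1$. Define

$$\phi_c=\prod_{0\le i<c}(1-\alpha_i),\qquad w_c=\prod_{1\le i<c}(1-\alpha_i)^{-1},\qquad \lambda_i=\alpha_iw_{i+1},\qquad s_c=\sum_{i<c}\lambda_i^2 .$$

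Then $\phi_c\to0$, $w_c\to\infty$, and $\phi_cw_c=1-\alpha_0$ for $c\ge1$. For power schedules, taking logarithms and summing gives the following orders of growth.

- If $p=1$, then $w_c\asymp c^b$. The sequence $s_c$ is bounded for $b<1/2$, of order $\ln c$ for $b=1/2$, and of order $c^{2b-1}$ for $b>1/2$.
- If $p<1$, then $w_c\asymp\exp(bc^{1-p}/(1-p))$ and $s_c\asymp c^{-p}w_c^2$.

A *stage* is a period between policy changes. Within a stage, an entry with action value $q$ and samples $X_0,X_1,\ldots$ equals, after $c$ updates,

$$Q(c)=D(c)+\frac{M(c)}{w_c},\qquad D(c)=q+\phi_c\,(Q(0)-q),\qquad M(c)=\sum_{i<c}\lambda_i(X_i-q). \tag{1}$$

To analyze a stage, we draw the exploration sequence and each pair's samples independently in advance, and let (1) run forever with $\pi$ held fixed. The stage's length $T$ is the first trial on which the test in step 3 succeeds. Constants below may depend on the POMDP, the bounding interval and the schedule, but never on the table at the start of a stage.

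**Lemma 1** *Consider a stage of MCESP-0 whose policy is not locally optimal. If $s_\infty<\infty$, then $T<\infty$ with probability one. For a power schedule with $p=1$, $E\{T^2\}$ is bounded by a constant.*

**Proof:** Some action value exceeds the on-policy value by at least $d$. The stage is over by the time both estimates have error less than $d/2$. If $s_\infty<\infty$, each martingale $M$ converges, so each error tends to zero.

If $p=1$, both counts after $t$ trials are at least $t/(2N)$, except with exponentially small probability. Also $w_c^2/s_c$ grows at least as a positive power of $c$. By (1) and Hoeffding's inequality, $P(T>t)$ decays faster than any power of $t$. □

We will twice use a consequence of the Paley-Zygmund inequality. If $B$ is a weighted sum of independent fair signs, then $B$ is symmetric and $E\{B^4\}\le3E\{B^2\}^2$, so

$$P\Big(B\ge\tfrac12\sqrt{E\{B^2\}}\Big)\ge\tfrac3{32}. \tag{2}$$

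### Probability One Convergence without a Threshold

By (1), $s_c$ measures the accumulated noise relative to the weight still carried by the first update. If it stays bounded, an early lead between tied actions can last forever.

**Theorem 1** *If $s_\infty<\infty$, then in every POMDP, with probability one, MCESP-0 makes finitely many policy changes and its final policy is locally optimal. If $s_\infty=\infty$, there is a problem with one observation and two actions on which it makes infinitely many changes with probability one.*

Not every stage with a locally optimal policy can last forever. For example, two actions at an unreachable observation may start with the same nonzero estimate and overtake each other as their counts fluctuate. We must first show that the algorithm separates such estimates by itself.

Let $\kappa=\alpha_0/2$. At the start of a stage, let $z_o=Q_{o,\pi(o)}-q^\pi_{o,\pi(o)}$. Call the stage *well started* if $\pi$ is locally optimal and every tied pair satisfies

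$$Q_{o,\pi(o)}-Q_{o,a}\ge\kappa\min(|z_o|,d/2). \tag{3}$$

**Lemma 2** *For any schedule there are $L$ and $\delta>0$ such that, from the start of any stage of MCESP-0, a well-started stage begins within $L$ trials with probability at least $\delta$.*

**Proof:** Call a sample *high* if it is at least its mean and *low* if it is at most its mean. There are finitely many sample distributions. So the probability that the next trial explores a prescribed pair and gives a sample of a prescribed kind is bounded below. It suffices to prescribe a bounded number of trials. We use two moves, each of which begins and ends at the start of a stage.

*Improvement.* Suppose $\pi$ is not locally optimal. Choose $o$ such that $\pi(o)$ does not maximize $q^\pi_{o,\cdot}$, and fix a maximizer $a^*$. Cycle through $A(o)$, with high samples for $a^*$ and low samples otherwise. Stop as soon as $\pi(o)$ is a maximizer.

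The action values at $o$ do not change during this move, and restarts only raise the learning rates. After $j$ cycles, therefore, $Q_{o,a^*}\ge q^\pi_{o,a^*}-\phi_j$ and $Q_{o,a}\le q^\pi_{o,a}+\phi_j$ for $a\ne a^*$. The move stops by the time $2\phi_j<d$, and it strictly increases $V^\pi$.

*Separation.* Suppose $\pi$ is locally optimal but (3) fails at $(o,a)$. Then $z=z_o\neq0$. Measure the entries of row $o$ relative to $q=q^\pi_{o,\pi(o)}$. All entries are at most $z$, all means are at most zero, and the entry of $a$ exceeds $z-\kappa|z|$.

- If $z<0$, give $a$ one high sample. Its entry becomes $z'\ge(1-2\kappa)(1+\kappa)z\ge z+\kappa|z|$.
- If $z>0$, give each action other than $a$ one low sample, with $\pi(o)$ last. These entries become at most $(1-2\kappa)z$, and no change occurs before the last sample. The entry $z'$ of $a$ stays in $((1-\kappa)z,z]$.

In both cases the policy changes to $a$ and its value is unchanged. The new top entry leads every other entry of the row by at least $\kappa\max(|z|,|z'|)$.

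In a run of consecutive separation moves, each observation is used at most twice. Indeed, after the first move at $o$, its top entry $y$ leads by at least $\kappa|y-q|$. A second move at $o$, with on-policy value $q'$, requires $|y-q'|>|y-q|$. Hence $q'\ne q$ and $|y-q'|\ge d/2$. That move leaves a lead of at least $\kappa d/2$, which rules out a third.

There are fewer improvement moves than policies. So after boundedly many trials neither move applies, and the stage is well started. □

**Lemma 3** *For any schedule there is $\delta>0$ such that each well-started stage has a set $\mathcal E$ of exploration sequences, of probability at least $\delta$, with the following properties. For each sequence in $\mathcal E$, the policy is greedy with respect to the noiseless parts $D$ at all times. Conditional on such a sequence, $P(T>t)\ge\delta s_t^{-N}$ for all $t\ge1$.*

**Proof:** Fix a large $j$ with $2\phi_j<d$. We require the first $jN$ trials to be $j$ cycles through all pairs. In each cycle, the on-policy pair of row $o$ comes last in that row if $z_o\ge0$, and first otherwise.

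Fix a row, and use the subscript $*$ for its on-policy action. For equal counts, $D_*(c)\ge D_a(c)$. The function $D_*$ is nonincreasing if $z_o\ge0$ and nondecreasing otherwise. Hence $D_*(c_*)\ge D_*(c_a)\ge D_a(c_a)$ throughout these cycles.

Afterward, $2\phi_j<d$ ensures $D_*(c_*)\ge D_a(c_a)$ for untied actions. For a tied action, put $\kappa'=\kappa d/2$. Since $|z_o|\le1$, (3) gives

$$D_*(c_*)-D_a(c_a)\ge(\phi_{c_*}-\phi_{c_a})z_o+\kappa'\phi_{c_a}|z_o| .$$

This is nonnegative if the learning rates with indices between the two counts sum to at most $\kappa'/2$.

After $u$ further trials, each count is $\bar c_u+S_u$, where $\bar c_u=j+u/N$ and $S_u$ has independent centered increments of variance at most one. Let $\ell_u=\max(\alpha_{\lfloor\bar c_u/2\rfloor},1/\bar c_u)$, which is nonincreasing. The Hájek-Rényi inequality gives

$$P\Big(\sup_u\ell_u|S_u|>\kappa'/4\Big)\le\frac{16}{\kappa'^2}\sum_u\ell_u^2 .$$

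Because $\sum\alpha_i^2<\infty$, the right side is at most $1/(2N)$ for large $j$. We require $\sup_u\ell_u|S_u|\le\kappa'/4$ for every pair. Then all counts are at least $\bar c_u/2$, any two differ by at most $\kappa'/(2\ell_u)$, and the rates between them are at most $\ell_u$. This defines $\mathcal E$, with $P(\mathcal E)\ge N^{-jN}/2$, and proves the first property.

On $\mathcal E$, we have $T>t$ provided that, for all $c\le t$, $M(c)\ge0$ for on-policy pairs and $M(c)\le0$ for the others. These $N$ events are independent of each other and of exploration. If a pair's samples are constant, its event is certain. Otherwise, for an on-policy pair, let $\tau$ be the first $c$ with $M(c)<0$. The Cauchy-Schwarz inequality and optional stopping give

$$\sqrt{s_t\,P(\tau>t)}\ \ge\ E\{M(t);\tau>t\}\ =\ E\{-M(\tau);\tau\le t\}\ \ge\ \alpha_0E\{(X_0-q)^-\}\ >\ 0 .$$

Off-policy pairs are symmetric. Since $s_t\ge\alpha_0^2$, every one of the events has probability at least a constant times $1/s_t$. □

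**Proof of Theorem 1:** Suppose $s_\infty<\infty$. By Lemmas 2 and 3, from the start of any stage there is a probability, bounded below, that at most $L$ more changes occur. So the number of changes has a geometric tail. By Lemma 1, the final policy is locally optimal.

Suppose $s_\infty=\infty$. Let both actions end the episode, one paying $0$ and the other a fair $\pm1$, and start the table at zero. The first entry stays zero. In any stage, the second has the sign of $(1-\alpha_0)Q(0)+M(c)$. By (2), $\limsup M(c)=\infty$ with positive probability, and hence with probability one by the zero-one law. By symmetry, $\liminf M(c)=-\infty$. Thus every stage ends. □

### Ties and Brownian Pursuit

Infinitely many changes need not be harmful if they become rare. We now examine when they do, for $p=1$ and $b\ge1/2$.

Let $\pi$ be locally optimal, and let $\sigma_{o,a}$ be the standard deviation of a sample under $\pi$. Define the cone

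$$\mathcal C=\{x\in\mathbb R^N:\ \sigma_{o,\pi(o)}x_{o,\pi(o)}\ge\sigma_{o,a}x_{o,a}\ \text{ for all tied }(o,a)\}.$$

The vector $v$ with on-policy coordinates $+1$ and all others $-1$ is in its interior. For a standard Brownian motion $W$ in $\mathbb R^N$, as $R\to\infty$,

$$P\big(v+W(r)\in\mathcal C\text{ for all }r\le R\big)\asymp R^{-\theta(\pi)} . \tag{4}$$

Here $2\theta(\pi)$ is the degree of the positive homogeneous harmonic function on $\mathcal C$ that vanishes on its boundary (DeBlassie 1987; Bañuelos & Smits 1997), and $\theta(\pi)=0$ if $\mathcal C=\mathbb R^N$. By independence, $\theta$ is a sum over observations. An observation with a noisy two-way tie contributes $1/2$.

**Theorem 2** *Run MCESP-0 with $\alpha_i=b/(i+1)$, where $1/2\le b\le1$. With probability one:*

*(a) If $(2b-1)\theta(\pi)<1$ for every locally optimal $\pi$, the fraction of trials on which the policy is locally optimal tends to one. For $b=1/2$, this covers every POMDP.*

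*(b) If $(2b-1)\theta(\pi)>1$ for every locally optimal $\pi$, the number of policy changes grows linearly in the number of trials.*

The main step is to find the tail of a stage's length. We follow the method of Aurzada and Dereich (2013), which combines strong approximation, a change of drift and a correlation inequality.

**Lemma 4** *Let $\alpha_i=b/(i+1)$ with $\beta=2b-1>0$. For stages with a locally optimal policy $\pi$, $P(T>t)\le t^{-\beta\theta(\pi)+o(1)}$. If the stage is well started, then also $P(T>t)\ge t^{-\beta\theta(\pi)-o(1)}$. Both bounds are uniform in the starting table.*

**Proof:** Write $\theta=\theta(\pi)$. We first show that, for either sign, with $r_0\ge1$ and $R=r_1/r_0\to\infty$,

$$P\big(W(r)\pm r^{0.4}v\in\mathcal C\text{ for all }r\in[r_0,r_1]\big)=R^{-\theta+o(1)}. \tag{5}$$

The Gaussian variables constrained in (4) are nonnegatively correlated. By Slepian's inequality, the probability for $[0,R]$ is at least the product of those for $[0,1]$ and $[1,R]$. So (4) also holds with the interval $[1,R]$.

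Brownian scaling turns (5) into an event on $[1,R]$ with drift $\pm r_0^{-0.1}r^{0.4}v$. Let $g$ be the difference between this drift and the constant $v$, extended linearly to $g(0)=0$. Then $\int|g'|^2$ is bounded by a constant. By the Cameron-Martin formula and Hölder's inequality, shifting by $\pm g$ changes a probability $P$ to at most $C_\zeta P^{1-\zeta}$, for any $\zeta\in(0,1)$. This proves (5).

Next we approximate the table by $W$. Fix $\eta\in(0,1)$ and let $t'=\lceil t^\eta\rceil$. Call a probability *negligible* if it decays faster than any power of $t$. Call an exploration sequence *regular* if, for all $u\ge t'$, every count after $u$ trials is within $u^{2/3}$ of $u/N$. Irregularity has negligible probability.

Sakhanenko's (1984) theorem couples $t$ independent centered variables, each bounded by one, with a Brownian motion evaluated at their cumulative variances. The largest discrepancy of a partial sum exceeds $x$ with probability at most $(1+t)e^{-c_0x}$, where $c_0>0$ is universal. Here $\lambda_i\le1$. So, outside a negligible event, every pair satisfies

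$$|M_{o,a}(c)-\sigma_{o,a}W_{o,a}(s_c)|\le\ln^2t\qquad\text{for all }c\le t .$$

There are $K,K'>0$ with $w_c=Kc^b(1+O(1/c))$ and $s_c=K'c^\beta+O(\ln c)$. For real $u\in[t',t]$, put $r=r(u)=K'(u/N)^\beta$ and $\bar w=K(u/N)^b$. On a regular sequence, since $\beta\le1$, each count $c$ after $\lfloor u\rfloor$ trials satisfies

$$s_c=r+O(r^{2/3}),\qquad \bar w/w_c=1+O(r^{-1/3}).$$

Outside another negligible event, for all these $r$, we have $|W(r)|\le r^{1/2}\ln t$, and $W$ varies by at most $r^{1/3}\ln t$ within distance $O(r^{2/3})$ of $r$. Neither of these two exceptional events involves the exploration sequence. By (1), uniformly in $u$,

$$\bar w\,(Q_{o,a}-q^\pi_{o,a})=\sigma_{o,a}W_{o,a}(r)+o(r^{0.4}). \tag{6}$$

In particular, all estimation errors in this range tend to zero, so untied actions cause no change there.

Let $G$ be the event that $\pi$ is greedy after each trial from $t'$ to $t$. Apart from the exceptional events, (6) shows that $G$ implies the event in (5) with the plus sign, on $[r(t'),r(t)]$. Here $R=t^{(1-\eta)\beta+o(1)}$, so $P(T>t)\le t^{-(1-\eta)\beta\theta+o(1)}$.

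For the lower bound, condition on a regular sequence in $\mathcal E$. By Lemma 3, ties between two constant samples cause no change. So, by (6), the event in (5) with the minus sign implies $G$, again apart from the exceptional events. Both $G$ and $\{T>t'\}$ are increasing in the on-policy samples and decreasing in the others. Harris's inequality and Lemma 3 bound the conditional probability of $T>t$ below by

$$\delta s_{t'}^{-N}\,t^{-(1-\eta)\beta\theta-o(1)}\ \ge\ t^{-\eta\beta N-\beta\theta-o(1)} .$$

Regular sequences in $\mathcal E$ have probability at least $\delta-o(1)$. Letting $\eta\to0$ proves both bounds. □

**Proof of Theorem 2:** We apply the strong law for martingale differences to the sequence of stages.

(a) If there are finitely many stages, the last is locally optimal by Lemma 1. Suppose there are infinitely many. By Lemma 1, the first $n$ stages contain $O(n)$ trials whose policy is not locally optimal.

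Group the stages into batches of $L+1$. By Lemma 2, well-started stages have lower density at least some constant $\delta'>0$. For these stages $P(T>t)\ge f(t)$, where $f$ is a fixed function with $\sum f(t)=\infty$. This follows from Lemma 3 if $b=1/2$ and from Lemma 4 otherwise.

For any $J$, truncating the stage lengths at $J$ shows that the first $n$ stages have total length at least $(\delta'-o(1))\,n\sum_{t<J}f(t)$. Thus their total length divided by $n$ tends to infinity, which proves (a).

(b) By Lemmas 1 and 4, all stage lengths have uniformly bounded conditional moments of some order greater than one. So the first $n$ stages have total length $O(n)$. □

**Corollary 1** *Consider a problem with one observation, in which each action ends the episode and pays a Bernoulli reward with mean in $(0,1)$. Suppose some action is suboptimal, and run MCESP-0 with simple averaging. If at most four actions are optimal, the fraction of trials with a suboptimal policy tends to zero with probability one. If five or more are optimal, its lower limit is positive with probability one.*

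**Proof:** Optimal actions have equal variances. With $k$ of them, $\theta$ is therefore the exponent $\theta_{k-1}$ for one Brownian motion to stay ahead of $k-1$ others, the pursuit problem of Bramson and Griffeath (1991). This exponent is nondecreasing in $k$.

For three pursuers, removing the unconstrained directions leaves a cone in $\mathbb R^3$ whose faces make the angle $\arccos(1/\sqrt3)$ with its axis. It properly contains the circular cone $\{x_1>0,\ 2x_1^2>x_2^2+x_3^2\}$, whose harmonic function $2x_1^2-x_2^2-x_3^2$ has degree two. Strict domain monotonicity gives $\theta_3<1$, so Theorem 2(a) applies for $k\le4$.

Ratzkin and Treibergs (2009) prove that the expected capture time with four pursuers is finite, which by (4) means $\theta_4>1$. So for $k\ge5$ the number of stages grows linearly. From the start of any stage, with probability bounded below, the next $N$ trials explore each action once, giving reward one to a fixed suboptimal action and zero to the others. Since $\alpha_0=1$, that action is then the policy. Hence a positive fraction of stages, and so of trials, are suboptimal. □

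## A Corridor Domain

We now show how severe the failure can be, and that a small positive threshold is slow to repair it.

The domain is fully observable and undiscounted. Each episode visits $o_0,o_1,\ldots,o_m$ in order. At $o_0$, the *safe* action pays $0$. The *risky* action pays $4$ with probability $1-\nu$, and otherwise suffers a *loss* and pays $4-5/\nu$. Each later observation is *idle*: it has two actions with identical effects. Leaving $o_m$ pays a fair $\pm1$, and all other rewards are zero.

Thus $N=2m+2$. Safe policies have value $0$, while risky policies have value $-1$ and are not locally optimal. The table starts at zero, and the initial policy may be optimal.

**Theorem 3** *Fix a power schedule with $p<1$ or $b>1/2$, and any $\eta\in(0,1)$ and $k\ge1$. There are $m$, $\nu$, $t_0$ and $\epsilon_1>0$ such that, for every threshold $\epsilon\in[0,\epsilon_1]$, the policy after trial $t$ is risky with probability at least $1-\eta$ whenever $t_0\le t\le t_1(\epsilon)$. Here $t_1(0)=\infty$, and for $\epsilon>0$,*

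$$t_1(\epsilon)=\begin{cases}\epsilon^{-k}&\text{if }p=1,\\ \exp\big(k\,\epsilon^{-2(1-p)/p}\big)&\text{if }p<1.\end{cases}$$

The domain does not depend on $\epsilon$. For comparison, Perkins's PALO version solves it with high probability in $O(\epsilon^{-2})$ trials.

We begin with one idle row. Update its two entries at the times of independent Poisson processes of rate one, starting from zero counts. Let $h(u)$ be the supremum, over starting entries in $[-1,1]$, of the probability that the row triggers no change by time $u$. Put $\psi(u)=\ln(2+u)$ if $p=1$, and $\psi(u)=u^{1-p}$ otherwise.

**Lemma 5** *For the schedules in Theorem 3 there are $\rho,\mu>0$, depending only on $b$ and $p$, such that $h(u)\le e^{-\rho\psi(u)}$ whenever $0\le\epsilon\le1$ and $1/2\le u\le u_*$. Here $u_*=\mu\epsilon^{-2/p}$, which is infinite for $\epsilon=0$.*

**Proof:** Condition on the update times. Call times $u_0<\dots<u_n$ *spaced* if, for both entries:

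- the count $c$ is positive at $u_0$;
- $s_c$ grows by a factor of at least 512 from each time to the next;
- $\sqrt{s_c}/w_c\ge8\epsilon$ at each time.

Let $\xi_j\in\mathbb R^2$ hold the two values of $w_cQ(c)/\sqrt{s_c}$ at time $u_j$, with the sign of the on-policy one reversed. Let $A_j$ be the event that some coordinate of $\xi_j$ is at most $1/8$. If $A_j$ fails, a change has been triggered by time $u_j$.

By (1), each coordinate of $\xi_{j+1}$ is the corresponding coordinate of $\xi_j$, multiplied by a factor of at most $512^{-1/2}$, plus an independent weighted sum of fair signs with variance in $[1/2,1]$. Hence

$$E\{|\xi_{j+1}|^2\mid\xi_j\}\le2+|\xi_j|^2/512 .$$

If $|\xi_j|^2\le8$, then (2) shows that $A_{j+1}$ fails with probability at least $(3/32)^2>1/128$.

Let $F(\xi)=1+|\xi|^2/512$. Then $E\{F(\xi_{j+1});A_{j+1}\mid\xi_j\}$ is at most $255/256+|\xi_j|^2/512^2$ when $|\xi_j|^2\le8$, and at most $257/256+|\xi_j|^2/512^2$ otherwise. In both cases it is at most $\frac{255}{256}F(\xi_j)$. Also $E\{|\xi_0|^2\}\le2+2/b^2$. So the probability of no change by time $u_n$ is $O((255/256)^n)$.

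It remains to find spaced times in $[0,u]$ for large $u$. Since $s_c/w_c^2\asymp c^{-p}$, the third condition holds for counts up to $2u$ if $\mu$ is small enough. Let $C$ be a large constant.

- If $p=1$, take $u_j=C^j\sqrt u$. Except with probability $e^{-\Omega(\sqrt u)}$, the counts at each $u_j$ lie in $[u_j/2,2u_j]$.
- If $p<1$, take $u_j=u/2+jCu^p$. Except with probability $e^{-\Omega(u^p)}$, the counts lie in $[u/4,2u]$ and grow by at least $Cu^p/2$ from each time to the next.

By the growth rates of $s_c$, these times are then spaced, with $n\asymp\psi(u)$. The exceptional probabilities are of smaller order, since $p>1-p$. This proves the bound for $u$ above a constant.

Finally, fix $j$ with $\phi_j<1/4$. With positive probability, both entries receive exactly $j$ updates by time $1/2$, with all on-policy samples $-1$ and all others $+1$. The entries then differ by more than one, which triggers a change. So $h(1/2)$ is bounded away from one, and decreasing $\rho$ covers the remaining $u$. □

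**Proof of Theorem 3:** Let $H(j)$ be the supremum of $P(T>j)$ over all stages. Give the trials the arrival times of an independent Poisson process of rate $N$. With the policy held fixed, the idle rows then evolve independently. With probability at least $1/2$, no more than $j$ trials arrive by time $j/(2N)$. Therefore

$$H(j)\le2\,h\big(j/(2N)\big)^m. \tag{7}$$

Consider the window of $t_0=2LN$ trials ending at $t$, divided into $L$ blocks of $2N$ trials, where $L$ is chosen below. Let $J$ count the blocks whose second half explores the risky action. Suppose that:

1. no risky sample in the window is a loss;
2. $(5/\nu)(1-b)^J<1$;
3. every stage meeting the window has length at most $N$.

By the third condition, the first half of each block contains a policy change. So at least $J$ risky updates in the window use the rate $\alpha_0=b$. The risky entry is always at least $3-5/\nu$, and its samples in the window are at least $3$. It therefore ends at or above $3-(5/\nu)(1-b)^J>2$. The safe entry is at most $1$, so for $\epsilon\le1$ the policy is risky.

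The first condition fails with probability at most $2L\nu$. The variable $J$ is binomial with $L$ attempts and success probability at least $1/2$. By Markov's inequality, the second condition fails with probability at most $(5/\nu)(1-b/2)^L$. Take $\nu=\eta/(6L)$ and $L$ large. Both bounds are then at most $\eta/3$, whatever $m$ is.

For the third condition, sum over the trial after which an offending stage begins. The failure probability is at most

$$(2L+1)N\,H(N)+\sum_{j=N+1}^{t}H(j).$$

If $\epsilon$ is small enough that $u_*\ge1/2$, then (7) and Lemma 5 bound this by

$$2(2L+1)Ne^{-\rho m\psi(1/2)}+4N\int_{1/2}^\infty e^{-\rho m\psi(u)}\,du+2t\,e^{-\rho m\psi(u_*)},$$

where the last term is absent for $\epsilon=0$. The first two terms tend to zero as $m\to\infty$. Fix $m$ so that their sum is at most $\eta/6$, and so that $2\rho m>k$ if $p=1$, or $\rho m\mu^{1-p}>k$ if $p<1$. Then the last term tends to zero with $\epsilon$, uniformly over $t\le t_1(\epsilon)$. Choose $\epsilon_1$ to make it at most $\eta/6$. □

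## Conclusion

We have characterized the nonincreasing learning rates for which MCESP needs no comparison threshold. When $s_\infty<\infty$, the algorithm reaches an exactly locally optimal policy and keeps it, with no assumption about ties. For power schedules beyond the critical case $p=1$, $b=1/2$, enough irrelevant decisions can hold it at a worst policy. In particular, the convergence theorem for MCESP-CE does not extend to threshold zero, and for $p<1$ it admits no time bound polynomial in $1/\epsilon$, even on a fixed problem.

Theorem 1 does not promise fast convergence. The bound $h(1/2)<1$ holds for every schedule, so in the corridor domain the probability that a given stage is the last is exponentially small in $m$. Every fixed schedule therefore makes exponentially many policy changes in expectation as $m$ grows.

Our results assume uniformly random exploration. Theorem 2 also leaves open the boundary case $(2b-1)\theta=1$, and problems whose local optima lie on both sides of that boundary.
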